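# The Gilbert–Varshamov-Type Bound Is Nearly Optimal for Coefficient-Oblivious Codes on Wide Networks with Worst-Case Bit Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary flips a fraction $p$ of the bits carried by a linearly coded network with $E$ edges and mincut $C$. Wang and Jaggi gave the Gilbert–Varshamov-type rate $1-\frac EC H(2p)$ for this channel. When $E/C$ is large, their upper bounds account for only about half of its redundancy. We nearly close the gap for codebooks that must work for every choice of coding coefficients with an invertible transfer matrix.

Suppose that every node other than the sink has at least $C$ outgoing edges, that $C$ edge-disjoint source–sink paths have average length $\ell$, and that $E\ge 3\ell C$. If the sink knows the coefficients, then the Gilbert–Varshamov-type rate, wherever it is nonnegative, is optimal up to a factor $1+6\ell p$ and an additive term $O(\log^2E/C)$. This holds over every binary extension field.

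If the sink does not know the coefficients, the same is true of the smaller rate $1-\frac{2E-C}{C}H\big(\frac{2pE}{2E-C}\big)$. The non-coherent rate claimed by Wang and Jaggi is therefore not achievable in general. For codes that must also work on every topology with given $E\ge3C$, the factor can be replaced by the ratio of the best binary code rate to the classical Gilbert–Varshamov rate.

## I. Introduction

Packets cross a network whose nodes forward linear combinations of what they receive. An adversary sees everything and may flip bits on any link, within one budget for the whole network. Only the sink corrects errors.

The first difficulty is to prove a good converse. Wang and Jaggi [1] obtain a Gilbert–Varshamov (GV) type code of redundancy $\frac ECH(2p)$. Their Hamming-type and Elias–Bassalygo-type bounds ask for only about $\frac ECH(p)$, and are stated only for $p<C/(2Em)$, where $2^m$ is the field size. For large $E/C$, their Plotkin-type bound reaches zero near $p=C/E$, while the GV-type rate vanishes at a noise level smaller by a factor of order $\log(E/C)$. For ordinary binary codes, the corresponding gap between $H(p)$ and $H(2p)$ is a long-standing open problem.

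The second difficulty is that the coefficients are chosen inside the network, after the codebook is fixed. The non-coherent construction of [1] addresses this by ranging over all possible impulse response matrices, and it is claimed to lose no rate.

We study codebooks that work for every assignment of coefficients with an invertible transfer matrix. This requirement makes a nearly exact converse possible. Up to an additive $O(\log^2E/C)$, we prove the following.

- Consider a network in which each non-sink node has at least $C$ outgoing edges, as the standing assumption of [1] implies. If $C$ disjoint paths of average length $\ell$ use at most a third of the edges, the coherent GV-type rate is optimal within a factor $1+6\ell p$. Where that rate is positive, this factor is at most $1+\frac{3\ell C}{E\log(2E/C)}$.
- On the same networks, the non-coherent capacity is given, to the same accuracy, by the GV-type rate with the error budget spread over $2E-C$ edges. When $\ell C\ll E$, ignorance of the coefficients costs the sink about two bits of throughput per bit flip.
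- If the topology is unknown as well and $E\ge3C$, these rates are at least as close to optimal, in ratio, as the classical GV bound is for binary codes.

Our main tool is a choice of coefficients under which a ball of the transform metric contains a subspace with almost the same exponential size. Some packets are routed along private paths, and the noise from all other edges is mixed into the remaining packets. The adversary can then overwrite those packets entirely.

These coefficients are not typical random ones. Our bounds at positive rates do not apply to a codebook designed for one typical assignment.

### A. Previous Work on Network Error Correction

Errors that corrupt whole packets were studied by Yeung and Cai [3], with refined bounds by Yang, Yeung and Ngai [4]. The subspace codes of Kötter and Kschischang [5] attain the same asymptotic rates under random linear network coding [6] with no knowledge of the network. For long packets, non-coherence is thus free in that model.

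The bit-flip model was introduced by Wang, Jaggi and Li [2] and developed in [1], which is the closest earlier work. Its metric is a projective metric in the sense of Gabidulin and Simonis [7]. Byrne [8] proved Plotkin and Elias–Bassalygo bounds for such quotient metrics. Wang, Budkuley, Bogdanov and Jaggi [9] characterized when a general adversarial channel supports a positive rate, without determining that rate. For binary codes, the bounds of McEliece, Rodemich, Rumsey and Welch [10] were improved in 2026; see Alrabiah and Guruswami [11] and the account by Barg [12].

We use three known ideas. Bounding a code by a set of small diameter is Delsarte's code–anticode principle [13]. Covering most of a space and then finishing with a few random translations goes back to Cohen [14] and Blinovsky [15]; Potukuchi and Zhang [16] use it for binary images of codes over extension fields. Our lower bound is Gilbert's greedy argument [17], as in [1].

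## II. Model

### A. Network model

A *network* is a directed acyclic multigraph with a source $s$, one sink $t$, and $E$ edges, in which every node is reachable from $s$. Its mincut is $C<E$. Exactly $C$ edges leave $s$ and exactly $C$ enter $t$. We call them the *source edges* and the *sink edges*.

Let $\ell$ be the least possible average length of $C$ edge-disjoint $s$–$t$ paths. A network is *full* if every node other than $t$ has at least $C$ outgoing edges.

### B. Code model

Logarithms are binary, $H$ is the binary entropy function, and $H^{-1}$ takes values in $[0,1/2]$. Let $q=2^m$ with $m\ge1$. Each edge carries $n$ symbols of $\mathbb F_q$, written as bits in an arbitrary fixed basis. For a vector or matrix $Z$ over $\mathbb F_q$, let $|Z|$ be the number of ones in its binary form.

**Coefficients:** An *assignment* gives a coefficient $f_{e,e'}\in\mathbb F_q$ to each pair of consecutive edges. The impulse response matrix $\hat T\in\mathbb F_q^{C\times E}$ has a column $a_e$ for each edge. The sink edges have the unit vectors as their columns, and every other edge satisfies

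$$a_e=\sum_{e'\text{ leaving the head of }e}f_{e,e'}\,a_{e'}. \tag{1}$$

We list the sink edges first, so that $\hat T=[\,I\mid A\,]$. The transfer matrix $T$ consists of the columns of the source edges. An assignment is *admissible* if $T$ is invertible.

In [1], all $C\times C$ submatrices of $\hat T$ are assumed invertible. Only a full network has such an assignment. Indeed, if an internal node has fewer than $C$ outgoing edges, then by (1) these edges and one incoming edge give a dependent set of at most $C$ columns.

**Noise:** On input $X\in\mathbb F_q^{C\times n}$, the sink receives

$$Y=TX+\hat TZ,\qquad Z\in\mathbb F_q^{E\times n},\quad |Z|\le pEmn .$$

Inputs $X$ and $X'$ *collide* under a pair of assignments if $X$ under the first and $X'$ under the second can produce the same $Y$.

**Performance of code:** We treat two settings together, indexed by $h$.

- In the *coherent* setting, $h=1$, the sink knows the assignment. A codebook is *good* if no two distinct codewords collide under a pair of equal admissible assignments.
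- In the *non-coherent* setting, $h=2$, a codebook is *good* if no two distinct codewords collide under any pair of admissible assignments.

Under random linear network coding, every assignment has positive probability. Good codes are therefore exactly those with zero error probability given that $T$ is invertible.

The capacity $R_h(p)$ is the limit superior, as $n\to\infty$, of $\log|\mathcal X|/(Cmn)$ for a largest good codebook $\mathcal X$. We define $R_h^{\rm all}(p)$ in the same way, with assignments ranging over all networks with the given $C$ and $E$. Finally, $R_{\rm bin}(\beta)$ denotes the best asymptotic rate of binary codes of relative distance $\beta$, with $R_{\rm bin}(0)=1$.

## III. Motivating Example

Take the network $s\to u\to v\to t$ with $C$, $98C$ and $C$ parallel edges on its three hops. It is full, with $E=100C$ and $\ell=3$. Let $p=3\cdot10^{-4}$ and let $C$ be large.

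*Benchmark 1:* The GV-type rate of [1] is about $0.271$, and the Plotkin-type bound is about $0.970$. Even if their restrictions on $p$ are ignored, the Hamming-type and Elias–Bassalygo-type formulas give only about $0.606$.

*Benchmark 2:* An attack confined to the source edges gives the upper bound $R_{\rm bin}(0.06)$. This exceeds $0.672$ by the classical GV bound, so no progress on binary codes can make it competitive.

*Our bounds:* The coherent capacity lies in $[0.271,\,0.273]$. The non-coherent capacity lies in $[0.211,\,0.213]$.

For the coherent upper bound, route $0.273C$ packets along private paths. More than $99C$ edges remain, and we mix their noise into the other $0.727C$ packets. These edges admit more than $q^{0.727Cn}$ patterns of $2pEmn$ flips. With suitable coefficients, the patterns produce every possible change of the mixed packets. Distinct codewords must therefore differ on the routed packets.

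## IV. Transform Metric

For a matrix $B$, the transform distance of [1] is

$$d_B(M_1,M_2)=\min\{|W|:M_1-M_2=BW\}.$$

The coherent setting uses $B=\hat T$. In the non-coherent setting, two explanations of the same output may use different matrices $[\,I\mid A_1]$ and $[\,I\mid A_2]$. The relevant matrix is then $B=[\,I\mid A_1\mid A_2]$.

Given $h$ assignments, with matrices $T_j$ and $[\,I\mid A_j]$ for $1\le j\le h$, consider representations

$$T_1X-T_hX'=W_0+\sum_{j=1}^hA_jW_j. \tag{2}$$

**Claim 1.** *The following hold for collisions under the first and the $h$-th assignment.*

1. *If $X$ and $X'$ collide, then (2) has a solution of total weight at most $2pEmn$.*
2. *Suppose that (2) has a solution with $|W_0|\le w_0$ and $|W_j|\le w_1$ for $j\ge1$, where $w_0+hw_1\le2pEmn-1$. Then $X$ and $X'$ collide.*

*Proof:* For part 1, let $Z$ and $Z'$ be the two noise patterns. If $h=1$, add them. If $h=2$, add their rows on the sink edges to form $W_0$, and take their remaining rows as $W_1$ and $W_2$.

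For part 2 with $h=1$, divide the ones of $(W_0,W_1)$ as evenly as possible between $Z$ and $Z'$. With $h=2$, give $W_1$ to $Z$, give $W_2$ to $Z'$, and divide the ones of $W_0$ evenly. In both cases, each pattern has weight at most $(w_0+hw_1+1)/2\le pEmn$. The outputs agree because the field has characteristic two. $\square$

## V. Main Results

Put $N_1=E$ and $N_2=2E-C$, so that $N_h=C+h(E-C)$. Define

$$\delta_h=\frac{2pE}{N_h},\qquad G_h(p)=1-\frac{N_h}{C}H(\delta_h),\qquad p_h=\frac{N_h}{2E}H^{-1}\!\Big(\frac C{N_h}\Big).$$

Thus $G_1$ is the GV-type rate of [1], and $G_h$ decreases to zero on $[0,p_h]$. Since $H^{-1}(y)/y$ is strictly increasing, $p_2<p_1$.

Write $\Delta=K_0\log^2E$, where $K_0$ is an absolute constant fixed in Section VI-A. The results hold for $h\in\{1,2\}$ and every basis, and for every $m\ge1$ unless stated otherwise. All implied constants are absolute.

**Theorem 2 (Anticode-Type Bound).** *For every full network with $E\ge3\ell C$ and every $0<p\le p_h$,*

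$$R_h(p)\le(1+6\ell p)\,G_h(p)+O\!\Big(\frac{\log^2E}{C}\Big).$$

**Theorem 3 (Transfer Bound).** *For $E\ge3C$ and $0<p\le p_h$,*

$$R_h^{\rm all}(p)\le\min\Big\{\frac{R_{\rm bin}(\delta_h)}{1-H(\delta_h)},\ 1+6p\Big\}\,G_h(p)+O\!\Big(\frac{\log^2E}{C}\Big).$$

**Theorem 4 (Plotkin-Type Bound).** *Consider a full network with $C\ge\Delta$, and suppose that*

$$N_hH(\min\{\delta_h,1/2\})>C+\Delta .$$

*Then, for all large $n$, a good codebook has at most one word. If $m$ is sufficiently large in terms of $E$, this remains true when we admit only assignments for which all $C\times C$ submatrices of $\hat T$ are invertible.*

**Theorem 5 (Gilbert–Varshamov-Type Bound).** *For every network and every $0<p\le p_h$,*

$$R_h(p)\ge R_h^{\rm all}(p)\ge G_h(p).$$

**Corollary 6 (Cost of Non-Coherence).** *For every full network with $E\ge3\ell C$ and every $0<p\le p_2$,*

$$R_1(p)-R_2(p)=\frac{2pE}{C}+O\!\Big(\ell p+\frac{\log^2E}{C}\Big).$$

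*If also $E\ge5\ell C$, then $R_2(p)\le G_1(p)-\frac{pE}{3C}+O(\log^2E/C)$.*

*Remark (accuracy):* The inequalities $H(x)\ge x\log(1/x)$ and $H^{-1}(y)\le y/2$ give $p_1\le \frac{C}{2E\log(2E/C)}$. This yields the bound on $1+6\ell p$ quoted in the introduction.

Now fix $E/C$ and let $C\to\infty$. Theorems 4 and 5 show that the zero-rate threshold of a full network tends to $p_h$. For $E/C\ge3$ and fixed $p\le p_h$, Theorems 3 and 5 show that $R_h^{\rm all}(p)$ tends to exactly $G_h(p)$, unless binary codes asymptotically beat the classical GV bound at distance $\delta_h$.

*Remark (the non-coherent claim of [1]):* Theorem 6.2 of [1] asserts that $G_1$ is achievable non-coherently. Its proof considers one matrix $\hat T$ at a time, so it does not exclude collisions under two different matrices. Theorem 4 contradicts the assertion for fixed $E/C$ and $p_2<p<p_1$, once $C$ and then $m$ are large. It does so even under the invertibility assumption of [1]. The case $h=2$ of Theorem 5 is the corrected statement.

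*Remark (block network codes):* Suppose the coefficients may be arbitrary $m\times m$ binary matrices. Split each edge into $m$ parallel edges and apply Theorem 2 over $\mathbb F_2$. The additive term becomes $O(\log^2(Em)/(Cm))$, which vanishes on a fixed network as $m\to\infty$.

## VI. Converse

Section VI-A constructs matrices for which light noise patterns produce every vector. Section VI-B realizes them in a network and reduces the problem to binary codes. Sections VI-C to VI-E choose parameters for the three upper bounds.

### A. A Covering Lemma

**Lemma 7.** *Let $c,g$ be integers with $\Delta\le c\le g\le E$. Let $0\le\alpha\le1/2$ satisfy*

$$(c+hg)H(\alpha)\ge c+\Delta .$$

*Partition $g$ column positions into groups of size at least $c$, the first of size exactly $c$. Draw $B_1,\dots,B_h\in\mathbb F_q^{c\times g}$ with all their groups independent. In each matrix, the first group is uniform over all $c\times c$ matrices, and every other group is uniform over matrices of rank $c$.*

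*With probability at least $31/32$, every $y\in\mathbb F_q^c$ can be written as*

$$y=z_0+\sum_{j=1}^hB_jz_j,\qquad |z_0|\le\alpha cm,\quad |z_j|\le\alpha gm\ \ (j\ge1). \tag{3}$$

*Proof:* Put $\lambda=\log(E+1)$, $L=\lceil\log c\rceil$ and $\tau=32(L+1)$. Choose the absolute constant $K_0$ so that

$$\Delta/2\ge\max\{3(\lambda+1)(L+3),\ 2+2\log\tau\}. \tag{4}$$

Reserve $L$ columns in the first group of $B_1$. They are uniform, and independent of one another and of all other columns.

**Step 1 (many patterns avoid the reserved columns).** A Hamming ball of radius $\alpha K$ in $\{0,1\}^K$ has at least $2^{KH(\alpha)}(K+1)^{-3}$ elements. This follows from $\binom Kw\ge2^{KH(w/K)}/(K+1)$ with $w=\lfloor\alpha K\rfloor$. For $K\le Em$ we also have $K+1\le q^\lambda$. Hence at least $q^{c+\Delta-9\lambda}$ tuples $(z_0,\dots,z_h)$ obey the weight limits in (3).

A ball of radius $L$ in $\{0,1\}^{gm}$ has at most $q^{\lambda L}$ elements. If $\alpha gm<L$, it would follow that $gH(\alpha)\le\lambda(L+3)$. Since $c+hg\le3g$, this contradicts the hypothesis and (4). Thus $\alpha gm\ge L$.

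Let $\mathcal S$ consist of the tuples that obey the limits in (3), have $|z_1|\le\alpha gm-L$, and have $z_1=0$ on the reserved positions. Lowering the radius by $L$ loses a factor of at most $q^{\lambda L}$. Setting $L$ symbols to zero loses a factor of at most $q^L$. By (4),

$$|\mathcal S|\ge q^{c+\Delta/2}.$$

**Step 2 (most vectors are covered).** Let $M$ be one group of columns, say $d$ of them, and let $z\ne0$. We claim that $Mz$ takes each value with probability at most $1/(q^c-1)$. This is clear when $M$ is uniform. When $M$ is uniform of rank $c$, all nonzero values are equally likely, and zero has probability $(q^{d-c}-1)/(q^d-1)\le q^{-c}$.

Consider the images of two distinct tuples under the map in (3). If the tuples differ only in $z_0$, their images differ. Otherwise, choose a group on which they differ and condition on all other groups. The images then agree with probability at most $1/(q^c-1)$.

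Let $U_0$ be the complement of the image of $\mathcal S$, and put $\mu_0=|U_0|/q^c$. For fixed matrices, let $\pi$ be the probability that two independent uniform elements of $\mathcal S$ have the same image. The preceding paragraph and the Cauchy–Schwarz inequality give

$$\mathbb E\pi\le\frac1{|\mathcal S|}+\frac1{q^c-1},\qquad \pi\ge\frac{q^{-c}}{1-\mu_0}\ge q^{-c}(1+\mu_0).$$

Since $c\ge\Delta$, it follows that

$$\mathbb E\mu_0\le\frac{q^c}{|\mathcal S|}+\frac1{q^c-1}\le2q^{-\Delta/2}.$$

**Step 3 (all vectors are covered).** Flipping the first bit of the $i$-th reserved symbol adds a vector $v_i$ to the image. The vectors $v_1,\dots,v_L$ are independent, uniform, and independent of $U_0$. Put

$$U_i=U_{i-1}\cap(U_{i-1}+v_i),\qquad \mu_i=|U_i|/q^c .$$

Then $\mathbb E[\mu_i\mid U_{i-1}]=\mu_{i-1}^2$. Apply Markov's inequality $L+1$ times. With probability at least $1-(L+1)/\tau=31/32$, we have $\mu_0\le2\tau q^{-\Delta/2}$ and $\mu_i\le\tau\mu_{i-1}^2$ for all $i$.

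On this event, (4) gives $\tau\mu_0\le q^{-1}$, and so

$$\tau\mu_L\le(\tau\mu_0)^{2^L}\le q^{-c}.$$

Thus $|U_L|<1$, and $U_L$ is empty. Every $y$ is therefore the image of a tuple in $\mathcal S$ plus a sum of some of the $v_i$. That sum adds at most $L$ to $|z_1|$, which gives (3). $\square$

### B. Reduction to a Binary Code

**Lemma 8.** *Let $b\ge0$ and $c=C-b\ge\Delta$. Suppose a network has $b$ edge-disjoint $s$–$t$ paths, with $P$ edges in total, whose removal leaves every node other than $t$ with at least $c$ outgoing edges. Put*

$$N'=N_h-hP+(h-1)b.$$

*Suppose $\alpha,\beta\in[0,1/2]$ satisfy*

$$N'H(\alpha)>c+\Delta,\qquad N'\alpha+b\beta\le2pE. \tag{5}$$

*Then, for all large $n$, any two distinct words of a good codebook differ in more than $\beta bmn$ bits of the $b$ packets that start on these paths. In particular,*

$$R_h(p)\le\frac bC\,R_{\rm bin}(\beta).$$

*Proof:* Decrease $\alpha$ slightly, so that both inequalities in (5) are strict. Call the edges outside the $b$ paths *mixing edges*.

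Every node other than $t$ has an outgoing edge, so $t$ is last in a topological order. Let $v$ be the node just before it. All edges leaving $v$ enter $t$. At least $c$ of them are mixing edges, and exactly $c$ mixing edges enter $t$. Hence all mixing sink edges leave $v$. Also $v\ne s$, since $s$ is first in the order and $E>C$.

There are $g=E-P-c$ other mixing edges, and $c+hg=N'$. Group these edges by their tails, with the $c$ edges leaving $s$ first. Each group has at least $c$ edges.

Draw $B_1,\dots,B_h$ as in Lemma 7, and let $S_j$ be the first group of $B_j$. Each $S_j$ is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$, independently of the other. Since $1/16>1/32$, we can fix an outcome in which every $S_j$ is invertible and (3) holds for all $y$.

For each $j$, define an assignment as follows.

- Consecutive edges of the same path get coefficient $1$. Every other coefficient involving a path edge is $0$.
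- Label the mixing sink edges by the unit vectors of $\mathbb F_q^c$, and the other mixing edges by the columns of $B_j$. At each internal node, the outgoing labels span $\mathbb F_q^c$. Choose coefficients that express each incoming label as a combination of them.

Order the source and sink packets with the $c$ mixed packets first and the $b$ routed packets last. By (1) and backward induction, the column of a mixing edge is its label followed by $b$ zeros. Moreover $T_j=\operatorname{diag}(S_j,I_b)$, so the assignment is admissible.

Now suppose that $X$ and $X'$ differ in at most $\beta bmn$ bits of their routed packets. Apply (3) to each column of the first $c$ rows of $T_1X-T_hX'$. Place the last $b$ rows of this matrix directly in $W_0$. This gives a solution of (2) with

$$|W_0|\le(\alpha c+\beta b)mn,\qquad |W_j|\le\alpha gmn\ \ (j\ge1).$$

For large $n$, we have $(N'\alpha+b\beta)mn\le2pEmn-1$. By Claim 1, $X$ and $X'$ collide.

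Restriction to the routed packets therefore maps a good codebook injectively to a binary code of length $bmn$ and distance greater than $\beta bmn$. $\square$

### C. Anticode-Type Bound

We prove Theorem 2. Write $N=N_h$, $\delta=\delta_h$ and $G=G_h(p)$, and put

$$\ell'=h(\ell-1)+1,\qquad x=\ell'\delta .$$

Since $\ell C\le E$, we have $\ell'C/N\le\ell C/E\le1/3$. In particular, $x\le2\ell p$ and $N/C\ge3$. Using $\delta\le H^{-1}(C/N)$ and the monotonicity of $H^{-1}(y)/y$, we also get

$$\delta\le x\le\frac N{3C}H^{-1}\!\Big(\frac CN\Big)\le H^{-1}(1/3)<0.062 .$$

Choose

$$b=\Big\lfloor\frac{CG+\Delta}{1-2.3x}\Big\rfloor+1 .$$

We show that $R_h(p)\le(b+\Delta)/C$. This is trivial if $b>C-\Delta$, so assume that $c=C-b\ge\Delta$.

Take the $b$ shortest of $C$ edge-disjoint paths of average length $\ell$. They have $P\le\ell b$ edges in total. Each path lowers any out-degree by at most one, so fullness gives the degree condition of Lemma 8. Furthermore,

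$$N\ge N'\ge N-\ell'b\ge2N/3 .$$

Take $\beta=0$ and $\alpha=2pE/N'\le1.5\delta$. The second condition in (5) holds with equality. For the first, define

$$\phi(y)=yH(2pE/y),\qquad\text{so that}\qquad \phi'(y)=-\log(1-2pE/y). \tag{6}$$

For $y\ge2N/3$, we have $\phi'(y)\le-\log(1-1.5\delta)\le2.3\delta$, because $\delta<0.062$. Hence

$$N'H(\alpha)=\phi(N')\ge\phi(N)-2.3\,\delta\ell'b=C-CG-2.3xb>C-b+\Delta .$$

The last step is the choice of $b$. Lemma 8 now gives $R_h(p)\le b/C$.

Finally, $1/(1-2.3x)\le1+3x$ for $x\le0.1$. In both cases, therefore,

$$R_h(p)\le(1+3x)G+O(\Delta/C)\le(1+6\ell p)G+O(\Delta/C). \qquad\square$$

### D. Transfer Bound

We prove Theorem 3, keeping the notation $N,\delta,G$. For $0\le b<C$ and $c=C-b$, let $\mathcal G_b$ be the network with

- $b$ edges from $s$ to $t$;
- $c$ edges from $s$ to $u$;
- $E-C-c$ edges from $u$ to $v$;
- $c$ edges from $v$ to $t$.

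Since $E\ge3C$, we have $E-C-c\ge c$. Thus $\mathcal G_b$ has $E$ edges and mincut $C$. Its direct edges satisfy the path condition of Lemma 8, with $P=b$ and $N'=N-b$. The capacity of each $\mathcal G_b$ is an upper bound on $R_h^{\rm all}(p)$.

The calculation of Section VI-C, with $\ell=\ell'=1$ and the network $\mathcal G_b$, gives the factor $1+6p$.

For the other factor, take

$$\alpha=\beta=\delta,\qquad b=\Big\lfloor\frac{CG+\Delta}{1-H(\delta)}\Big\rfloor+1 .$$

Suppose first that $b\le C-\Delta$. Then $N'\alpha+b\beta=N\delta=2pE$, and

$$N'H(\alpha)=C-CG-bH(\delta)>C-b+\Delta .$$

Lemma 8 gives $R_h^{\rm all}(p)\le\frac bCR_{\rm bin}(\delta)$.

Suppose instead that $b>C-\Delta$. In any network, noise on the source edges alone forces a good codebook to have Hamming distance at least $2pEmn-1$. This exceeds $\delta Cmn$ for large $n$, so $R_h^{\rm all}(p)\le R_{\rm bin}(\delta)$.

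In both cases, $R_h^{\rm all}(p)\le\frac{b+\Delta}CR_{\rm bin}(\delta)$. Since $H(\delta)\le1/3$, we conclude that

$$R_h^{\rm all}(p)\le\frac{R_{\rm bin}(\delta)}{1-H(\delta)}\,G+O(\Delta/C). \qquad\square$$

### E. Plotkin-Type Bound

To prove Theorem 4, apply Lemma 8 with $b=P=0$, $\beta=0$ and $\alpha=\min\{\delta_h,1/2\}$. There are no routed packets, so any two inputs collide.

For the last assertion of the theorem, note that the impulse response matrices in this construction are $[\,I\mid B_j]$. Fix the network and let $m\to\infty$. A uniform group of at least $C$ columns has rank $C$ with probability $1-o(1)$. The law of $B_j$ is thus within $o(1)$ of uniform in total variation.

Every $C\times C$ minor of $[\,I\mid B_j]$ is a nonzero polynomial of degree at most $C$ in the entries of $B_j$. By the Schwartz–Zippel lemma, all these minors are nonzero with probability $1-o(1)$. The event of Lemma 7 has probability at least $31/32$ for every $m$. For large $m$, we can therefore choose an outcome with both properties. $\square$

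## VII. Achievability

We first construct codes for both settings, and then compare their rates with the converse.

### A. Gilbert–Varshamov-Type Bounds

We prove Theorem 5. Over all networks with the given $C$ and $E$, there are at most $q^{C(C+E)}$ pairs $(T,\hat T)$. This number does not depend on $n$.

Fix an input $X$. If $X'$ collides with $X$, Claim 1 gives a solution of (2) of total weight at most $2pEmn=\delta_hN_hmn$. The tuple $(W_0,\dots,W_h)$ has $N_hmn$ bits, and $\delta_h\le1/2$. There are thus at most $2^{N_hmnH(\delta_h)}$ such tuples.

Since $T_h$ is invertible, the matrices and the tuple determine $X'$. Hence at most

$$q^{hC(C+E)}\,2^{N_hmnH(\delta_h)}$$

inputs collide with $X$, including $X$ itself.

Repeatedly select a remaining input and discard all inputs that collide with it. The relation of colliding under some allowed pair of assignments is symmetric, so the resulting codebook is good for all these networks. Its rate is at least

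$$G_h(p)-\frac{h(C+E)}n .$$

Letting $n\to\infty$ proves the theorem. $\square$

### B. The Cost of Non-Coherence

We prove Corollary 6. Put $\kappa=E/C$. By (6),

$$G_1(p)-G_2(p)=\frac1C\int_E^{2E-C}-\log\Big(1-\frac{2pE}y\Big)\,dy .$$

For $0\le z\le2p$, we have $z\le-\ln(1-z)\le z/(1-2p)$. Therefore

$$2p\kappa\log(2-1/\kappa)\le G_1(p)-G_2(p)\le\frac{2p\kappa\log(2-1/\kappa)}{1-2p}.$$

Since $p\kappa\le1/4$, this gives $G_1-G_2=2p\kappa+O(p)$. By Theorems 2 and 5,

$$0\le R_h-G_h\le6\ell p+O(\Delta/C).$$

The first assertion follows.

If $\kappa\ge5\ell$, then $\kappa\ge5$ and $6\ell p\le1.2\,p\kappa$. Hence

$$G_1(p)-R_2(p)\ge(2\log1.8-1.2)\,p\kappa-O(\Delta/C)\ge\frac{p\kappa}3-O(\Delta/C). \qquad\square$$

A block has $Cmn$ input bits and suffers up to $pEmn$ flips. The leading term $2pE/C$ thus amounts to two bits per flip.

## VIII. Conclusion

For codes that must tolerate every admissible assignment on a full network with $E\ge3\ell C$, we have determined the coherent and non-coherent capacities within a factor $1+6\ell p$ and an additive $O(\log^2E/C)$. Unlike in the packet-error model, the two capacities can differ. When the topology is also unknown, $E/C\ge3$ is fixed and $C\to\infty$, any constant improvement of our achievable rates would improve the classical GV bound.

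We have not obtained comparable accuracy when the disjoint paths occupy most of the network, or when the codebook need only work for a typical random assignment.
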